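# Error Exponent and Sensing Limit of Optimal Demodulation with Ligand Rebinding at Large Molecule Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A receptor that releases a signalling molecule may capture it again, and the receiver cannot see whether a binding is new or repeated. This paper studies what this costs the optimal demodulator, which observes the continuous history of the number of ligand-receptor complexes. We assume a constant-rate Poisson transmitter, a finite lossy medium of voxels with symmetric diffusion rates, and receptors in one voxel. The binding reaction is not linearised.

We determine the long-time error exponent of binary maximum a posteriori demodulation when the numbers of molecules and receptors tend to infinity with the dimensionless rate ratios fixed. The exponent is explicit and is approached by a filter with one state variable. It is at most half the exponent of a perfect absorber. In the same regime, replacing the Bayesian filter by the prior mean can lose an arbitrarily large factor in the exponent.

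We also find the long-time Fisher information of the history, for any number of receptors, at low and at high concentration. Rebinding costs nothing to leading order at low concentration. At high concentration, with the ratio of binding rate to diffusive supply held fixed, it doubles the diffusion term in the sensing limit.

## 1 Introduction

In diffusion-based molecular communication, a transmitter releases signalling molecules into a fluid and a receiver detects them with receptors. Chou [1] modelled emission, diffusion and binding together as a continuous-time Markov process (CTMP). He derived the maximum a posteriori (MAP) demodulator whose input is the history of the number of complexes. This demodulator needs the conditional mean of the number of molecules near the receptors, which solves a filtering problem of very high dimension.

The performance of the optimal demodulator was therefore examined in [1] only by simulation, on three voxels. Three questions remained. How small is the optimal symbol error rate (SER)? How far can extra receptors reduce it? How much is lost if the conditional mean is replaced by the prior mean?

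The obstacle is rebinding. Each unbinding puts a molecule back next to the receptors, so the binding rate depends on the whole past. The same obstacle appears in biophysics, where the accuracy of maximum likelihood sensing with rebinding is known only through approximations [11, 12].

We study symbols that are sent at constant emission rates, and make two contributions.

1. **The optimal error exponent.** For two symbols, in the limit of many molecules and many receptors with fixed dimensionless ratios, we compute the exponential rate at which the optimal SER decays in time (Theorem 1). The converse covers every function of the continuous history. Corollaries 1 and 2 answer the other two questions in this regime.

2. **The sensing limit with rebinding.** Let $c$ be the mean number of molecules in the receiver voxel, $\bar k$ the mean binding rate per molecule, and $1/g$ the diffusion-limited rate constant. For a long observation time $T$, write the Cramér–Rao limit as
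$$
\Big(\frac{\delta c}{c}\Big)^2=\frac1{cT}\Big(\frac1{\bar k}+\chi g\Big).\tag{1}
$$
We prove that $\chi\ge1$ always and that $\chi\to1$ as $c\to0$. We also prove that $\chi\to2$ as $c\to\infty$ with the dimensionless ratios fixed. These statements hold for any number of receptors (Theorem 2).

Section 2 reviews related work and Section 3 gives the model. Section 4 states the error exponent and Section 5 gives the properties of the demodulator. Section 6 concludes. The proofs are in the appendices.

## 2 Related work

**Receivers.** The demodulator of [1] has been extended to general receiver circuits [2], to chemical implementations [3] and to receivers with several voxels [4]. These works approximate the optimal filter. General filtering methods for reaction networks are developed in [16, 17]. Error exponents for molecular timing channels, where rebinding does not arise, appear in [5]. The test between two concentrations from a receptor history is studied in [15].

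**Sensing limits.** Berg and Purcell [6] studied the time average of receptor occupancy. Later work included rebinding [7, 8, 9]; see the review [10]. For many receptors, these calculations give a variance of the form $(2/\bar k+2g)/(cT)$. A perfect absorber achieves $g/(cT)$ [13]. The best spatial weighting for a perfect monitor was found in [14].

The closest work is by Endres and Wingreen [11]. They showed that, without rebinding, maximum likelihood replaces $2/\bar k$ by $1/\bar k$. They represented rebinding by an excess concentration that depends on past events but not on $c$. Aquino, Wingreen and Endres [12] evaluated this model approximately, for fast diffusion or slow binding at half occupancy. The idea that rebindings can be integrated out at low concentration is explained in [9, 10]. Theorem 2(b) proves a version of that idea for the full history. To our knowledge, neither the exponent in Theorem 1 nor the converse in Theorem 2(c) was known.

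**Methods.** Our likelihood is a sum over matchings, of the kind used for data association in multi-target tracking [18]. We apply the Heilmann–Lieb theorem [19] to it. We also use Dirichlet form bounds [20, 22], the forward-backward martingale decomposition [21], a Doob transform, and the classical change-of-measure converse for hypothesis testing [23]. The main new step is Lemma 3. It makes the hidden medium reproduce a prescribed receptor law exactly, for unlimited time, at an explicit cost.

## 3 End-to-end communication model

### 3.1 Model assumptions

**Transmission medium.** The medium is a finite connected set of voxels. A molecule hops from $v$ to $w$ at rate $q_{vw}=q_{wv}$. It is lost from $v$ at rate $\gamma_v\ge0$, where $\gamma\neq0$. The cubic grid of [1] with an absorbing boundary is an example. Define
$$
(Qf)_v=\sum_wq_{vw}(f_w-f_v)-\gamma_vf_v,\qquad G=(-Q)^{-1}.
$$
Let $n_v(t)$ be the number of molecules in voxel $v$, and let $e_v$ be the corresponding basis vector.

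**Transmitter.** Molecules are emitted into voxel $v$ as a Poisson process of constant rate $\nu_v$. The two symbols $s=0,1$ are equally likely. They use different positive rates in the transmitter voxel, as with the reaction $\mathrm{RNA}\to\mathrm{RNA}+S$ in [1].

**Receiver.** Voxel $R$ contains $M$ receptors, of which $b(t)$ are bound. Put $k=\lambda(M-b)$. Bindings occur at rate $kn_R$, and each removes a molecule from $R$. Unbindings occur at rate $\mu b$, and each returns a molecule to $R$. The demodulator observes $\mathcal B(T)=\{b(t):0\le t\le T\}$.

| Symbol | Meaning |
|---|---|
| $g=G_{RR}$ | Mean total time in $R$ of a free molecule started in $R$ |
| $P(t)=(e^{tQ})_{RR}$ | Return probability; $\int_0^\infty P=g$ |
| $c=(G\nu)_R$ | Steady mean count in $R$; it is $c_s$ for symbol $s$, with $c_0<c_1$ |
| $p=\lambda c/(\lambda c+\mu)$ | Steady occupancy |
| $\bar k=\lambda M(1-p)$ | Steady mean of $k$ |
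| $K=\lambda Mg$ | Ratio of binding rate to diffusive supply |
| $U(t)$ | Number of bindings up to time $t$ |
| $\ell(x,y)$ | $x\log(x/y)-x+y$ |

### 3.2 Steady state

The CTMP $(n,b)$ is irreducible and non-explosive. In its stationary law all coordinates are independent, $n_v$ is Poisson with mean $(G\nu)_v$, and $b$ is binomial with parameters $(M,p)$. Indeed, the medium preserves this law, and binding and unbinding are in detailed balance with it. The process is therefore ergodic.

## 4 The MAP demodulator

### 4.1 The likelihood

**Lemma 1.** *In the stationary system, the law $\mathbf P_c$ of $\mathcal B(T)$ depends on $\nu$ only through $c$. Given $b(0)$, its density is proportional, as a function of $c$, to*
$$
e^{-c\Theta}\prod_{l=1}^{U(T)}(c+r_l).\tag{2}
$$
*Here $\Theta\in[0,\lambda MT]$ and $r_l\ge0$ depend on the history but not on $c$.*

Expression (2) has the form postulated in [11, Appendix A]. The numbers $r_l$, however, come from the roots of a matching polynomial and depend on the entire history.

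### 4.2 The error exponent

Let $P_e(T)$ be the SER of the MAP demodulator that decides at time $T$. For $a\in[0,1]$ and $y_0,y_1>0$, put
$$
w_0=1-a,\quad w_1=a,\quad y_A=w_0y_0+w_1y_1,\quad y_G=y_0^{w_0}y_1^{w_1}.
$$
Define
$$
E^*=\max_{0\le a\le1}\ \inf_{y_0,y_1>0}\Big\{\sum_{s=0,1}w_s\frac{(\sqrt{y_s}-\sqrt{c_s})^2}{g}+M\,e(y_A,y_G)\Big\},\tag{3}
$$
where
$$
e(y_A,y_G)=\frac{\lambda y_A+\mu}{2}-\sqrt{\frac{(\lambda y_A-\mu)^2}{4}+\lambda\mu y_G}.
$$
The number $gE^*/c_0$ depends only on the three ratios
$$
K,\qquad c_1/c_0,\qquad \lambda c_0/\mu.\tag{4}
$$
It is positive by Corollary 1 below.

**Theorem 1.** *Consider a sequence of systems in which the ratios (4) are fixed, $c_0\to\infty$ and $M\to\infty$. The medium may vary along the sequence. Each system starts from a fixed state that is the same for both symbols, such as the empty state. Then the lower and upper limits of*
$$
-\frac1T\log P_e(T)\qquad(T\to\infty)
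$$
*are both $(1+o(1))E^*$ along the sequence.*

*Moreover, for every $\varepsilon>0$ and all systems far enough along the sequence, there are continuous functions $\theta,\psi$ on $[0,1]$ with the following property. The demodulator that runs*
$$
\frac{dZ}{dt}=\theta\Big(\frac{b(t-)}M\Big)\frac{dU}{dt}-\psi\Big(\frac{b(t)}M\Big),\qquad Z(0)=0,\tag{5}
$$
*and chooses Symbol 1 when $Z(T)>0$ has error exponent at least $(1-\varepsilon)E^*$.*

The proof is in Appendices B and C. The limit $T\to\infty$ is taken first, and no relation between the growth of $c_0$ and that of $M$ is needed.

### 4.3 Discussion

Formula (3) describes how errors happen. Under symbol $s$, the medium holds the count near the receptors at a false level $y_s$. This costs $(\sqrt{y_s}-\sqrt{c_s})^2/g$ per unit time. The receptors then behave in a way that is ambiguous between $y_0$ and $y_1$, which costs $Me(y_A,y_G)$. The geometry enters only through $c_0$, $c_1$ and $g$.

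Filter (5) has the structure of the filter in [1], with weights that depend on the current occupancy. It stores no estimate of the state of the medium.

## 5 Properties of the demodulator

### 5.1 Impact of number of receptors

**Corollary 1.** *Let $\Delta=\sqrt{c_1}-\sqrt{c_0}$ and $k_*=\lambda M\mu/(4\lambda c_1+\mu)$. Then*
$$
\frac{\Delta^2}{4g+2/k_*}\le E^*\le\frac{\Delta^2}{4g}.
$$

Thus $E^*$ saturates at $\Delta^2/(4g)$ as $K$ grows with the other two ratios fixed, and the relative gap is $O(1/K)$.

A perfect absorber in voxel $R$ sees, in the long run, Poisson arrivals of rate $c_s/g$. By the Bhattacharyya bound its exponent is at least $\Delta^2/(2g)$. In the regime of Theorem 1, reversible receptors therefore reach at most half the exponent of the absorber, however their history is processed.

### 5.2 Optimal filter versus sub-optimal filter

The sub-optimal demodulator of [1] uses the prior means $\sigma_s(t)=\mathbf E[n_R(t)\mid s]$. It selects the larger output of the filters
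$$
\frac{dZ_s}{dt}=\frac{dU}{dt}\log\sigma_s(t)-k(t)\sigma_s(t).\tag{6}
$$

**Corollary 2.** *Let $L=(c_1-c_0)/\log(c_1/c_0)$. In the regime of Theorem 1, the error exponent of (6) is at most*
$$
(1+o(1))\frac{(\sqrt L-\sqrt{c_0})^2}{g}.
$$
*For suitable ratios (4), this is an arbitrarily small fraction of $E^*$.*

For large $K$ the bound on the fraction approaches $4(\sqrt L-\sqrt{c_0})^2/\Delta^2$. This is about $0.87$ when $c_1/c_0=5$ and about $0.65$ when $c_1/c_0=100$. It decays like $4/\log(c_1/c_0)$. The cause is that (6) puts its threshold at $L$, which suits binding noise but is too low for diffusion noise. Both corollaries are proved in Appendix D.

### 5.3 Distinguishability of nearby concentrations

Let $I_T$ be the Fisher information about $\log c$ in the stationary history $\mathcal B(T)$. Let $I_-$ and $I_+$ be the lower and upper limits of $I_T/T$.

**Theorem 2.** *The following hold for every medium of Section 3 and every $M\ge1$.*

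*(a) For all $c,\lambda,\mu>0$,*
$$
\frac{c}{1/\bar k+2g\big(1+\lambda c/(\mu M)\big)}\le I_-\le I_+\le\frac c{1/\bar k+g}.
$$

*(b) If $c\to0$ with the medium, $M$, $\lambda$ and $\mu$ fixed, then*
$$
I_\pm=(1+o(1))\frac c{1/\bar k+g}.
$$

*(c) If $K\le A$ and $c\ge1$, then*
$$
\Big|I_\pm-\frac c{1/\bar k+2g}\Big|\le C\,\frac{c^{5/6}}g,
$$
*where $C$ depends only on $A$.*

The proof is in Appendix E. Part (a) places the factor $\chi$ of (1) between $1$ and $2(1+\lambda c/(\mu M))$ at every concentration. Parts (b) and (c) show that the values $1$ and $2$ both occur as limits.

The upper bound in (a) holds even for a receiver that is told which bindings involve new molecules. At low concentration, the timing of events reveals this. At high concentration it does not, and a receiver that reads the whole history keeps the same diffusion term $2g$ as time averaging. The lower bound in (c) comes from the statistic $U-c\int k\,dt$, which is the score when rebinding is ignored.

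## 6 Conclusions and future work

For constant-rate symbols and a receiver in one voxel, we have found the optimal error exponent in the limit of many molecules and receptors. We have also found the sensing limit with rebinding at both ends of the concentration range. The exact value of $\chi$ at intermediate concentrations remains open. So do the exponents for bursty transmitters and for receivers that occupy several voxels.

## Appendix A. Proof of Lemma 1

Call a molecule *fresh* if it was free at time 0 or was emitted later, and has not yet been bound. Treat the molecule released at each unbinding as a new individual.

Fix a history with binding times $t_i$ and unbinding times $u_j$. Then $k(t)$ is a known function. In the density of a complete trajectory, each free molecule contributes its own diffusion weight and the factor $\exp(-\int k(t)1\{\text{it is in }R\}\,dt)$. We may therefore integrate out the molecules as independent walkers killed in $R$ at rate $k(t)$.

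For a walker started in $R$ at time $u$, let $\Gamma(u,t)$ be the probability that it is alive and in $R$ at time $t$. Let $S(u)>0$ be the probability that it is not killed by $k$ before $T$. Let $c\,m(t)>0$ be the mean number of surviving fresh molecules in $R$. Duhamel's formula gives
$$
m(t)=1-\int_0^tP(t-u)k(u)m(u)\,du .
$$
Hence $m\le1$, and $m$ does not depend on $\nu$. The killing times of fresh molecules form a Poisson process of intensity $ckm$. Put $\Theta=\int_0^Tkm\,dt$.

Each binding uses either a fresh molecule or one released earlier. Sum over the partial matchings $\mathfrak m$ of unbindings to later bindings. The density given $b(0)$ is $e^{-\mu\int b}\prod_j\mu b(u_j-)\prod_ik(t_i-)$ times
$$
e^{-c\Theta}\sum_{\mathfrak m}\ \prod_{(j,i)\in\mathfrak m}\Gamma(u_j,t_i)\prod_{i\text{ unmatched}}c\,m(t_i)\prod_{j\text{ unmatched}}S(u_j).\tag{7}
$$
The Heilmann–Lieb theorem [19] says that, for non-negative edge weights, the polynomial $\sum_{\mathfrak m}z^{|\mathfrak m|}\prod_{e\in\mathfrak m}\mathrm{weight}(e)$ has only real negative zeros. Apply it with weights $\Gamma(u_j,t_i)/(m(t_i)S(u_j))$ and $z=1/c$. This gives (2). ∎

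## Appendix B. Proof of Theorem 1: achievability

### B.1 An exponential bound

Since $G\gamma=\mathbf 1$, Lemma 1 lets us compute $\mathbf P_c$ with the source $\nu=c\gamma$. The CTMP is then reversible, and every $n_v$ has mean $c$. Write
$$
\nabla_v\phi=\phi(n+e_v,b)-\phi(n,b).
$$
The Poisson identity $\mathbf E[n_v\phi(n)]=c\,\mathbf E\phi(n+e_v)$ shows that the Dirichlet form is $\mathcal E=\mathcal E_m+\mathcal E_r$, where
$$
\mathcal E_m(\phi)=c\,\mathbf E[\nabla\phi^{\mathsf T}(-Q)\nabla\phi],\qquad
\mathcal E_r(\phi)=c\,\mathbf E\big[k\,(\phi(n,b+1)-\phi(n+e_R,b))^2\big].
$$
By Cauchy–Schwarz, $u_R^2\le g\,u^{\mathsf T}(-Q)u$ for every vector $u$. Hence
$$
c\,\mathbf E(\nabla_R\phi)^2\le g\,\mathcal E_m(\phi).\tag{8}
$$
This also holds conditionally on $b$. For $gv<1$, define
$$
\Lambda_c(v)=\sup_{y\ge0}\Big\{vy-\frac{(\sqrt y-\sqrt c)^2}g\Big\}=\frac{cv}{1-gv}.
$$

**Lemma 2.** *Let $Y$ start at zero, gain $\eta_b$ at each jump between $b$ and $b+1$ in either direction, and decrease at rate $\zeta_{b(t)}$. Let $\alpha_b>0$ satisfy $g\lambda(M-b)(\alpha_b-1)<1$. Under $\mathbf P_c$,*
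$$
\frac1T\log\mathbf Ee^{Y(T)}\le\max_b\Big\{\Lambda_c\big(\lambda(M-b)(\alpha_b-1)\big)+\mu b\Big(\frac{e^{2\eta_{b-1}}}{\alpha_{b-1}}-1\Big)-\zeta_b\Big\},
$$
*where the middle term is zero for $b=0$.*

*Proof.* Kill the process when it leaves a finite set of states. The Feynman–Kac generator is then a finite self-adjoint matrix. By monotone convergence, it suffices to bound its quadratic form for finitely supported $\phi$ with $\mathbf E\phi^2=1$. With $\phi^+=\phi(n-e_R,b+1)$, the form is
$$
-\mathcal E_m(\phi)+2\mathbf E[kn_Re^{\eta_b}\phi\phi^+]-\mathbf E[(kn_R+\mu b+\zeta_b)\phi^2].
$$
Use $2e^{\eta_b}\phi\phi^+\le\alpha_b\phi^2+e^{2\eta_b}(\phi^+)^2/\alpha_b$ and detailed balance. The form is at most
$$
-\mathcal E_m(\phi)+\mathbf E\Big[\Big(k(\alpha_b-1)n_R+\mu b\Big(\frac{e^{2\eta_{b-1}}}{\alpha_{b-1}}-1\Big)-\zeta_b\Big)\phi^2\Big].
$$
Now condition on $b$, normalise $\phi$, and put $y=\mathbf E[n_R\phi^2]=c\,\mathbf E\phi(n+e_R)^2$. The triangle inequality and (8) give $\mathcal E_m(\phi)\ge(\sqrt y-\sqrt c)^2/g$. The definition of $\Lambda_c$ finishes the proof. ∎

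### B.2 Another form of the exponent

For a flux $j>0$ and an occupancy $\beta\in(0,1)$, put $k_\beta=\lambda M(1-\beta)$ and
$$
W_c(j,\beta,y)=\frac{(\sqrt y-\sqrt c)^2}g+\ell(j,k_\beta y)+\ell(j,\mu M\beta).
$$
The minimum over $j$ of the $\ell$-terms in $\sum_sw_sW_{c_s}(j,\beta,y_s)$ is
$$
k_\beta y_A+\mu M\beta-2\sqrt{k_\beta y_G\,\mu M\beta}.
$$
This is $M$ times the quadratic form of the matrix
$$
\begin{pmatrix}\lambda y_A&-\sqrt{\lambda\mu y_G}\\-\sqrt{\lambda\mu y_G}&\mu\end{pmatrix}\tag{9}
$$
at the vector $(\sqrt{1-\beta},\sqrt\beta)$. The smaller eigenvalue of (9) is $e(y_A,y_G)$, and it has a positive eigenvector. Therefore
$$
E^*=\max_a\ \inf_{j,\beta,y_0,y_1}\ \sum_sw_sW_{c_s}(j,\beta,y_s).\tag{10}
$$

### B.3 Construction of the filter

Fix a maximising $a$. It lies in $(0,1)$, because the infimum vanishes at both endpoints and $E^*>0$. For $\alpha_0,\alpha_1>0$ with $gk_\beta(\alpha_s-1)<1$, define
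$$
H(\beta,\alpha)=\mu M\beta\big(1-\alpha_0^{-w_0}\alpha_1^{-w_1}\big)-\sum_sw_s\Lambda_{c_s}\big(k_\beta(\alpha_s-1)\big).
$$
We claim that $\sup_\alpha H(\beta,\alpha)\ge E^*$ for every $\beta\in[0,1]$.

For $0<\beta<1$, minimise the sum in (10) over $(j,y_0,y_1)$. The sum is convex and coercive. Its minimiser is interior, because at boundary points the value is infinite or an inward slope is $-\infty$. Put $\alpha_s=j/(k_\beta y_s)$. The first-order conditions are
$$
gk_\beta(\alpha_s-1)=1-\sqrt{c_s/y_s},\qquad j=\mu M\beta\,\alpha_0^{-w_0}\alpha_1^{-w_1}.
$$
The first says that $\alpha$ is admissible and that $y_s$ attains the supremum defining $\Lambda_{c_s}$. Substitution then shows that the minimum equals $H(\beta,\alpha)$. By (10), this is at least $E^*$.

For the endpoints, note that $e\le\min(\mu,\lambda y_A)$. Hence
$$
E^*\le\mu M\qquad\text{and}\qquad E^*\le-\sum_sw_s\Lambda_{c_s}(-\lambda M).
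$$
The right sides are the limits of $H(1,\alpha)$ as $\alpha\to\infty$ and of $H(0,\alpha)$ as $\alpha\to0$. This proves the claim.

A choice of $\alpha$ with $H>(1-\varepsilon/2)E^*$ at one $\beta$ also works at nearby $\beta$. The function $H$ is concave in $\alpha$ on a convex domain. A partition of unity therefore gives a continuous admissible $\alpha(\beta)$ with $H(\beta,\alpha(\beta))\ge(1-\varepsilon/2)E^*$ on $[0,1]$. It depends only on $\varepsilon$ and the ratios (4). Define
$$
\theta=\log\frac{\alpha_0}{\alpha_1},\qquad
\psi=\Lambda_{c_0}\big(k_\beta(\alpha_0-1)\big)-\Lambda_{c_1}\big(k_\beta(\alpha_1-1)\big).
$$

Let $Z'$ be the version of (5) that gains $\theta(b/M)/2$ at every jump between $b$ and $b+1$. The numbers of upward and downward jumps across each edge differ by at most one. So $Z-Z'$ is bounded in time.

Apply Lemma 2 to $aZ'$ under Symbol 0, with $\alpha_b=\alpha_0(b/M)$. Apply it to $-(1-a)Z'$ under Symbol 1, with $\alpha_b=\alpha_1(b/M)$. In both cases the expression in braces is $-H(b/M,\alpha(b/M))$, except that $\alpha_0^{-w_0}\alpha_1^{-w_1}$ is evaluated at $(b-1)/M$. By uniform continuity the difference is $o(\mu M)$. This is $o(E^*)$, because $\mu M/E^*$ is fixed along the sequence.

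Markov's inequality now bounds both stationary error probabilities by a constant times $e^{-(1-\varepsilon)E^*T}$. Starting from a fixed state multiplies a probability by at most the reciprocal of the stationary mass of that state. This factor does not depend on $T$. ∎

## Appendix C. Proof of Theorem 1: converse

### C.1 Colouring the molecules

We will force the receptors to follow a prescribed law. That law may call for a binding when voxel $R$ is empty. To make such a binding possible, we integrate out a small part of the molecules.

Colour each emitted molecule blue with probability $1/c$, and red otherwise. Molecules released by receptors are red. The red source is $\nu'=(1-1/c)\nu$, and $c'=(G\nu')_R=c-1$. From here to the end of Appendix C, $n$ counts red molecules only.

Suppose the initial blue molecules form a Poisson field, and integrate out all blue molecules as in Appendix A. In the resulting *coloured model*, red bindings occur at rate $kn_R$ and blue bindings at rate $km(t)$. Here $m(t)$ is the mean blue count in $R$ under the killing rate $k(\cdot)$. We need the bounds
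$$
\frac1{2+K}\le m(t)\le1\qquad\text{for every history.}\tag{11}
$$
Compare with the constant killing rates $\lambda M$ and $0$, whose steady values in $R$ are $1/(1+K)$ and $1$. For the stationary start, (11) holds at all times. If there are initially no blue molecules, it holds after a deterministic time $t_0$.

### C.2 The cost of a prescribed receptor law

Let $\Pi(x,\mu')$ be the law of $b$ for $M$ independent receptors with binding rate $\lambda x$ and unbinding rate $\mu'$.

**Lemma 3.** *Let $A\ge1$, $K\le A$, $c\ge2A$ and $x/c,\,y/c\in[1/A,A]$. Prescribe for $b$ either*

*(i) the law $\Pi(x,\mu')$, from any initial value, or*

*(ii) the stationary law $\mathbf P_x$, in which case put $\mu'=\mu$.*

*Let $\beta=\lambda x/(\lambda x+\mu')$ and $j=k_\beta x=\mu'M\beta$. From any initial red counts, there is a law $\mathbf Q$ of the coloured process under which $b$ has the prescribed law and*
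$$
\limsup_{T\to\infty}\mathbf E_{\mathbf Q}\Big|\frac{\Psi_T}T-W_c(j,\beta,y)\Big|\le C\frac{\sqrt c}g.
$$
*Here $\Psi_T$ is the log-likelihood ratio of $\mathbf Q$ to the coloured model of concentration $c$ on $[0,T]$, given the initial state. The constant $C$ depends only on $A$. The estimate is uniform over blue fields that satisfy (11).*

*Proof.* Choose the unit of time so that $g=1$. Then $k\le A$ and $j\le Cc$.

**Step 1: construction.** In its own filtration, the prescribed process has unbinding rate $\mu'b$ and binding rate $kX_t$. In case (i), $X_t=x$. In case (ii), $X_t$ is the conditional mean count in $R$ given the past of $b$, which is the quantity in the optimal filter of [1]. The stationary count is Poisson, so in both cases
$$
\mathbf E(X_t-x)^2\le x.\tag{12}
$$
Run $b$ with these rates. At an unbinding, add a red molecule to $R$. At a binding, remove a red molecule from $R$ if there is one, and otherwise declare the binding blue. Let $V(t)$ count the blue bindings.

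Put $h=\sqrt{y/c'}$ and $f_v=1+(h-1)G_{vR}$. Then $f_R=h$, and $f>0$ because $0\le G_{vR}\le1$. Give the red molecules hopping rates $q_{vw}f_w/f_v$, loss rates $\gamma_v/f_v$ and emission rates $\nu'_vf_v$. This defines $\mathbf Q$.

Let $F=\operatorname{diag}f$. Since $Q(f-\mathbf 1)=-(h-1)e_R$, the new one-molecule generator is
$$
\tilde Q=F^{-1}\big(Q+(1-1/h)e_Re_R^{\mathsf T}\big)F.
$$
We also have $\big(-Q-(1-1/h)e_Re_R^{\mathsf T}\big)^{-1}e_R=hGe_R$. Two facts follow. Without receptors, the new medium has steady mean $h^2c'=y$ in $R$. Its return probability $\tilde P(t)=(e^{t\tilde Q})_{RR}\le1$ has integral $h$.

**Step 2: the count in $R$ stays near $y$.** Bounds in this step and the next are on upper limits as $t\to\infty$. As a row vector, $n$ satisfies
$$
dn=(n\tilde Q+\nu'F)\,dt+d\mathcal M+e_R^{\mathsf T}(dV-db),
$$
where $\mathcal M$ is the martingale of the jumps of the medium. Hence
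$$
n_R(t)=y+o(1)+\xi_1-\xi_2+\xi_3,
$$
where
$$
\xi_1=\int_0^td\mathcal M(u)\,e^{(t-u)\tilde Q}e_R,\quad
\xi_2=\int_0^t\tilde P(t-u)\,db(u),\quad
\xi_3=\int_0^t\tilde P(t-u)\,dV(u)\ge0.
$$

The variance of $\xi_1$ is an increasing affine function of the means $\mathbf En(u)$. Dropping all removals shows that these means are asymptotically at most those of the new medium with an extra Poisson source of rate $j$ in $R$. In that system the count in $R$ is Poisson with variance $y+hj$. Its own $\xi_1$ is one of two orthogonal contributions to this variance. Thus
$$
\mathbf E\xi_1^2\le y+hj\le Cc.
$$

For $\xi_2$, first suppose that $b$ is stationary. In both cases $b$ is a function of a reversible Markov process; for case (ii), see Section B.1. Write the martingale decomposition of $b$ on $[0,t]$ forwards and backwards in time. The two drifts agree and cancel on subtraction [21]. So $2\xi_2$ is the difference of two martingale integrals, each of variance $2j\int_0^t\tilde P^2$. Therefore
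$$
\mathbf E\xi_2^2\le2jh\le Cc.
$$
In case (i) the same upper limit holds from any start, since $b$ is a finite ergodic chain and $\tilde P$ decays exponentially.

Let $\mathcal A$ be the event that $|X_t-x|>x/2$ or $n_R<y/2$. Since $\xi_3\ge0$, Chebyshev's inequality gives $\mathbf Q(\mathcal A)\le C/c$. For $X\ge0$ and $x\ge2$,
$$
\max\Big(X,\frac{X\log^+X}{\log 2x}\Big)\le2x+\frac{2(X-x)^2}x.
$$
Together with (12), this gives
$$
\mathbf E[X_t;\mathcal A]\le C,\qquad \mathbf E[X_t\log^+X_t;\mathcal A]\le C\log c.\tag{13}
$$
The mean rate of $V$ is $\mathbf E[kX_t;n_R=0]\le C$. Hence $\mathbf E\xi_3\le C$, and
$$
\mathbf E|n_R-y|\le C\sqrt c.\tag{14}
$$

**Step 3: the likelihood ratio.** For jump processes, the log-likelihood ratio is the sum of the logarithms of the rate ratios at the jumps, minus the integral of the difference of the total rates [24]. We split it into three parts.

*Medium.* The sum over jumps telescopes. With $\delta$ denoting the change over $[0,T]$, this part equals
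$$
\delta\Big(\sum_vn_v\log f_v\Big)+(\delta b-V(T))\log h+(h-1)\int_0^T\Big(\frac{n_R}h-c'\Big)dt.
$$
The endpoint terms are bounded in mean. Divide by $T$ and use (14) and the bound on the rate of $V$. The result is asymptotically within $C\sqrt c$, in $L^1$, of $(h-1)^2c'=(\sqrt y-\sqrt{c'})^2$. This differs from $(\sqrt y-\sqrt c)^2$ by at most $C$.

*Unbinding.* By ergodicity, this part divided by $T$ converges in $L^1$ to $M\beta\,\ell(\mu',\mu)=\ell(j,\mu M\beta)$.

*Binding.* Put $z=n_R$ if $n_R\ge1$, and $z=m(t)$ otherwise. This part is
$$
\int_0^T\log\frac{X_t}{z(t-)}\,dU-\int_0^Tk\,(X_t-n_R-m)\,dt.
$$
Its martingale part has variance $O(T)$, by (11), (12) and (14). Its compensator has rate $k\,\ell(X_t,z)$, plus a term between $0$ and $k$.

Outside $\mathcal A$ we have $z=n_R$ and
$$
|\ell(X_t,z)-\ell(x,y)|\le C(|X_t-x|+|n_R-y|).
$$
On $\mathcal A$ we use $\ell(x,y)\le Cc$ and
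$$
0\le\ell(X_t,z)\le z+X_t\log^+X_t+X_t\log(2+K).
$$
Estimates (12)–(14) give $\mathbf E|\ell(X_t,z)-\ell(x,y)|\le C\sqrt c$. Finally, $T^{-1}\int_0^Tk\,dt\to k_\beta$ in $L^1$, and $k_\beta\ell(x,y)=\ell(j,k_\beta y)$.

The three main terms add up to $W_c(j,\beta,y)$. The blue field entered only through (11). ∎

### C.3 Two explanations of the same history

Consider the convex hull of the pairs $\big(W_{c_0}(j,\beta,y_0),W_{c_1}(j,\beta,y_1)\big)$. Let $E'$ be the infimum of the larger coordinate on this hull. Separating the hull from the open quadrant $(-\infty,E')^2$ and using (10) gives $E'\le E^*$.

So, given $\varepsilon>0$, there are finitely many tuples $(j_i,\beta_i,y_{0i},y_{1i})$ and weights $\tau_i>0$ with sum 1 such that
$$
\sum_i\tau_iW_{c_s}(j_i,\beta_i,y_{si})\le(1+\varepsilon)E^*,\qquad s=0,1.
$$
In units of $c_0$ and $g$, these choices depend only on $\varepsilon$ and (4). One value of $A$ therefore serves for all systems far enough along the sequence.

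Colour the initial molecules red, and take $t_0$ large enough for (11) under both symbols. Condition on there being no receptor event in $[0,t_0]$ and no free red molecule at $t_0$. Under each symbol, this event has a positive probability that does not depend on $T$.

Divide $[t_0,T]$ into phases of relative lengths $\tau_i$. In phase $i$, apply Lemma 3(i) with
$$
c=c_s,\qquad x=j_i/k_{\beta_i},\qquad \mu'=j_i/(M\beta_i),\qquad y=y_{si}.
$$
This defines two laws $\mathbf Q_0$ and $\mathbf Q_1$. The parameters $x$ and $\mu'$ do not depend on $s$. Hence *the history $\mathcal B(T)$ has the same law under both*.

The red counts at the phase boundaries have bounded means, so they are tight as $T\to\infty$. Apply Lemma 3 and Markov's inequality in each phase. For large $T$, with $\mathbf Q_s$-probability at least $0.9$, the log-likelihood ratio of $\mathbf Q_s$ to the coloured model for symbol $s$ is at most
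$$
B_T=T\big((1+\varepsilon)E^*+C_\varepsilon\sqrt{c_0}/g\big).
$$

Take any demodulator. Under the common law of the history, it rejects one of the two symbols, say $s$, with probability at least $1/2$. Changing measure, its error probability under symbol $s$ is at least $0.4\,e^{-B_T}$. Since $\sqrt{c_0}/g=o(E^*)$ and $\varepsilon$ is arbitrary, the converse follows. ∎

## Appendix D. Proofs of Corollaries 1 and 2

**Corollary 1.** The proof uses only (3). Taking $\sqrt{y_0}=\sqrt{y_1}=(\sqrt{c_0}+\sqrt{c_1})/2$ gives $e=0$ and the upper bound.

For the lower bound take $a=1/2$. If some $y_s>4c_1$, the first term in (3) already exceeds $\Delta^2/(4g)$. Otherwise, the smaller eigenvalue of (9) is at least its determinant divided by its trace, so
$$
Me\ge\tfrac12k_*(\sqrt{y_0}-\sqrt{y_1})^2.
$$
Write $\Delta$ as the sum of the three increments along $\sqrt{c_0},\sqrt{y_0},\sqrt{y_1},\sqrt{c_1}$. By Cauchy–Schwarz, the expression in (3) is at least $\Delta^2/(4g+2/k_*)$. ∎

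**Corollary 2.** We have $\sigma_s(t)\to c_s$. This follows from ergodicity and the domination by the stationary law used at the end of Appendix B.

Fix $x/c_0$ with $x>L$. Under $\Pi(x,\mu)$, the filters (6) satisfy
$$
\frac{Z_1(T)-Z_0(T)}T\to k_\beta\big(x\log(c_1/c_0)-(c_1-c_0)\big)>0.
$$
So the demodulator chooses Symbol 1 with probability tending to one.

Apply Lemma 3(i) with $c=c_0$, $\mu'=\mu$ and $y=x$. The cost is $W=(\sqrt x-\sqrt{c_0})^2/g$. The change of measure in Section C.3 bounds the error exponent by $W+C\sqrt{c_0}/g$. Let $c_0\to\infty$ and then $x/c_0\downarrow L/c_0$. The last assertion follows from Corollary 1, by taking first $c_1/c_0$ and then $K$ large. ∎

## Appendix E. Proof of Theorem 2

The value $b(0)$ contributes $Mp(1-p)$ to $I_T$. This does not affect $I_\pm$, so we work with the information $I_T'$ given $b(0)$.

### E.1 Consequences of Lemma 1

Let $N$ be the number of bindings of fresh molecules, and put $\rho_l=c/(c+r_l)$. By (7) and (2), given the history, $N$ has generating function $\prod_l(1-\rho_l+\rho_lz)$.

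We may differentiate the density under expectations, because $\Theta$ is bounded and $U(T)$ is dominated by $M$ plus a Poisson variable. The first two derivatives give
$$
\mathbf EN=\mathbf E\sum_l\rho_l=c\,\mathbf E\Theta,\qquad
I_T'=\mathbf E\sum_l\rho_l^2=\mathbf EN-\mathbf E\operatorname{Var}(N\mid\mathcal B(T)).\tag{15}
$$
For $0<\delta<1$, the relative entropy of the histories therefore satisfies
$$
\mathrm{KL}(\mathbf P_c\,\|\,\mathbf P_{(1-\delta)c})\ge\mathbf E\sum_l\big[-\log(1-\delta\rho_l)-\delta\rho_l\big]\ge\frac{\delta^2}2I_T'.\tag{16}
$$

### E.2 Upper bounds

The quantity $c\Theta$ is the integral of $1-\exp(-\int k(t)1\{\text{in }R\}dt)$ against the intensity of the free paths of fresh molecules. It is thus a concave functional of $k(\cdot)$. For constant $k$, we have $\Theta/T\to k/(1+kg)$. Since $\mathbf Ek(t)=\bar k$, Jensen's inequality and (15) give the upper bound in (a).

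For (c), we may assume that $c$ is large, since (a) covers bounded $c\ge1$. Let $\delta=c^{-1/6}$. Apply Lemma 3(ii) to the stationary medium of concentration $(1-\delta)c$, with
$$
x=c,\qquad y=\Big(1-\frac{\delta}{1+2\bar kg}\Big)c.
$$
Start $\mathbf Q$ with no red molecules. The initial state adds only a constant to the relative entropy. Data processing and a Taylor expansion give
$$
\begin{aligned}
\limsup_{T\to\infty}\frac1T\mathrm{KL}(\mathbf P_c\|\mathbf P_{(1-\delta)c})
&\le\frac{(\sqrt y-\sqrt{(1-\delta)c})^2}g+\bar k\,\ell(c,y)+C\frac{\sqrt c}g\\
&\le\frac{\delta^2}2\,\frac c{1/\bar k+2g}+C\,\frac{c\delta^3+\sqrt c}g.
\end{aligned}
$$
By (16), this proves the upper bound in (c).

### E.3 Lower bounds in (a) and (c)

Use the reversible process of Section B.1, with generator $\mathcal L$. Put
$$
Y=U(T)-c\int_0^Tk\,dt.
$$
Its mean is zero at concentration $c$. The derivative of its mean with respect to the true log-concentration is $T\bar kc$. The Cramér–Rao inequality gives $I_T\ge(T\bar kc)^2/\mathbf EY^2$.

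Write $Y=\mathcal N+\int_0^T\Phi\,dt$, where $\Phi=k(n_R-c)$ and $\mathcal N$ is the compensated binding count. Then $\mathbf E\mathcal N^2=T\bar kc$. By detailed balance, $\mathbf E[kn_R(\phi^+-\phi)]=-\mathbf E[\phi\,\mathcal Lb]$. Also $\mathbf E[b\Phi]=0$, by independence. Hence
$$
\mathbf E[\mathcal N(t)\Phi(t)]=-\int_0^t\mathbf E[\mathcal Lb\cdot e^{u\mathcal L}\Phi]\,du=-\mathbf E[b\,e^{t\mathcal L}\Phi]\to0.
$$
So the cross term in $\mathbf EY^2$ is $o(T)$.

Suppose that $(\mathbf E[\Phi\phi])^2\le B\,\mathcal E(\phi)$ for all $\phi$. For a stationary reversible process, this implies $\mathbf E(\int_0^T\Phi\,dt)^2\le2BT$ [20]. Thus
$$
I_-\ge\frac{(\bar kc)^2}{\bar kc+2B}.\tag{17}
$$
Since $\mathbf E[\Phi\phi]=c\,\mathbf E[k\nabla_R\phi]$, inequality (8) allows
$$
B=cg\,\mathbf Ek^2=cg\bar k^2\big(1+\lambda c/(\mu M)\big).
$$
This proves the lower bound in (a).

For (c), split $\Phi=\bar k(n_R-c)+\Phi_2$, where $\Phi_2=(k-\bar k)(n_R-c)$. By (8), the pairing of the first term with $\phi$ is at most $\bar k\sqrt{cg\,\mathcal E(\phi)}$ in absolute value. The binomial law satisfies
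$$
\mathbf E[(b-Mp)u(b)]=p\,\mathbf E[(M-b)(u(b+1)-u(b))].
$$
It follows that
$$
\mathbf E[\Phi_2\phi]=-p\,\mathbf E\Big[k(n_R-c)\Big(\big(\phi(n,b+1)-\phi(n+e_R,b)\big)+\nabla_R\phi\Big)\Big].
$$
By Cauchy–Schwarz and (8), its absolute value is at most
$$
\sqrt{\bar k\,\mathcal E_r(\phi)}+\sqrt{g\,\mathbf Ek^2\,\mathcal E_m(\phi)}\le\sqrt{\bar k(1+K)\,\mathcal E(\phi)}.
$$
We may therefore take $B=\big(\bar k\sqrt{cg}+\sqrt{\bar k(1+K)}\big)^2$ in (17). This gives
$$
I_-\ge(1-Cc^{-1/2})\frac c{1/\bar k+2g},
$$
which completes (c).

### E.4 Lower bound in (b)

Given the history, the indicators that two bindings $i\neq i'$ are fresh have non-positive covariance. To see this, use the switching argument of [19]. Superpose an arbitrary matching and a matching that misses both $i$ and $i'$. Exchange their edges along the alternating path that starts at $i$. This path cannot end at $i'$: it would have odd length, while $i$ and $i'$ lie on the same side of a bipartite graph. We obtain a weight-preserving injection into the pairs whose first matching misses $i$ and whose second misses $i'$. This is the required inequality.

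So $\operatorname{Var}(N\mid\mathcal B(T))$ is at most the sum of the conditional variances of the indicators. Its mean is therefore at most the expected number of mistakes of any rule that classifies the bindings from the history.

Declare a binding fresh when there was no unbinding in the preceding time $\tau$. There are two kinds of mistake.

- A released molecule is declared fresh only if it binds after a delay of at least $\tau$. Releases have mean rate at most $\lambda Mc$. Each leads to such a binding with probability at most $\lambda M\int_\tau^\infty P$.
- A fresh molecule is misclassified only if it binds within time $\tau$ of an unbinding. Given the past of $b$ and of the fresh labels, fresh bindings have rate $ckm\le\lambda Mc$. The probability of an unbinding in the preceding time $\tau$ is at most $\lambda Mc\tau$.

With $\tau=c^{-1/2}$, we obtain, uniformly in $T$,
$$
\frac1T\mathbf E\operatorname{Var}(N\mid\mathcal B(T))\le(\lambda M)^2c\Big(\int_\tau^\infty P+c\tau\Big)=o(c).
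$$

The path representation in Section E.2 shows that lowering the killing rate from $\lambda M$ to $k(t)$ lowers $\Theta$ by at most $\int_0^T(\lambda M-k)\,dt$. Therefore
$$
\liminf_{T\to\infty}\frac{\mathbf EN}T\ge c\Big(\frac{\lambda M}{1+K}-\lambda Mp\Big).
$$
As $c\to0$, we have $p\to0$ and $\bar k\to\lambda M$. Part (b) now follows from (15) and part (a). ∎
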